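# Using Repeated Words to Certify Randomness: A Sharp Threshold for the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data compressor can show that a sequence has little entropy. We study the opposite problem: to show that a sample has much entropy, assuming only that its source is Markov with memory at most $k$. Suppose that $n$ letters in fact come from a fixed irreducible aperiodic Markov source with entropy $h$ and positive information variance. We prove that asymptotically all of the entropy can be certified if and only if $(2\log n-kh)/\sqrt k\to\infty$. One procedure achieves this for all such sources. The critical memory $2\log n/h$ is twice the memory at which empirical entropy fails. The same threshold governs seedless extraction of nearly fair bits, whereas exact extraction fails above $\log n/h$. The main tool tests a given rapidly mixing Markov chain against arbitrary Markov alternatives, from one path whose length is about the square root of the number of allowed transitions.

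## 1 Introduction

A physical random number generator is approved on the strength of a claim that its output contains at least a certain amount of entropy (Turan and others, 2018). Data compression gives the opposite inequality. Ryabko and Monarev (2005) turned every lossless code into a test of randomness. The same reasoning shows that, for every source $\mu$ and uniquely decodable code $\varphi$, the bound $-\log\mu(x)\le|\varphi(x)|+\log(1/\alpha)$ holds with probability at least $1-\alpha$; see Ryabko and Astola, 2006. (Throughout, $\log=\log_2$.)

A lower bound needs an assumption, because any word could have been stored in advance. We assume only that the source is a time-homogeneous Markov chain of memory $k$ over a finite alphabet $A$. Its transition probabilities and initial distribution are arbitrary. The sample is $x=x_{1-k}\ldots x_n$, so it contains $n$ transitions. We call a function $\Lambda(x)$ a *certificate of level $\alpha$* if

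$$\mu\{x:\ -\log\mu(x)<\Lambda(x)\}\le\alpha\quad\text{for every source }\mu\text{ of memory }k.\tag{1}$$

A larger $k$ means a weaker assumption. How large can $k$ be if we still want to certify about $nh$ bits when the generator is a simple source of entropy $h$?

The obvious certificate is $\Lambda_0(x)=-\log\max_\mu\mu(x)$, which is $n$ times the empirical conditional entropy. It collapses above $k=\log n/h$, where most contexts occur only once. This is also the limit for estimating the distribution of $k$-letter words (Marton and Shields, 1994).

Ryabko and Monarev argued informally, from the birthday problem, that a test of fair bits can use blocks of length $s$ when $n\asymp s2^{s/2}$. This suggests that a few repeated contexts might be enough. We prove that they are, and that the critical memory is $2\log n/h$. Just below it, almost every context in the sample is seen once, and yet almost all of the transition probabilities used can be verified.

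Tests based on repeats are well understood for independent observations (Paninski, 2008; Valiant and Valiant, 2017), and they are used on generators (L'Ecuyer, Simard and Wegenkittl, 2002). A single Markov path raises two difficulties. The event that a context returns can bias what is seen after its first occurrence. Also, the source may spend most of its time in predictable stretches that it never revisits, and produce its repeats elsewhere.

The earlier single-path identity tests known to us need a length at least linear in the number of states. This includes the tests for symmetric and reversible chains (Daskalakis, Dikkala and Gravin, 2018; Cherapanamjeri and Bartlett, 2019; Fried and Wolfer, 2022). It also includes the test of Wolfer and Kontorovich (2020), which allows arbitrary alternatives and detects a change in any one row. Han and others (2018) estimate entropy under a spectral gap assumption. Skórski (2026) shows that learning all transition probabilities of a binary source of memory $k$ takes at least order $2^k$ letters. The closest negative result is due to Gagie (2010): order $2^{k/2}$ bits are needed to tell a fair coin from a deterministic source of memory $k$.

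Section 2 describes the test for general Markov chains. Section 3 builds the certificate and proves that its threshold is optimal. Section 4 treats the extraction of fair bits. All proofs are in the Appendix.

## 2 Repeats as a basis for testing a model

**2.1. The repeat test.** Let $u_0,\ldots,u_n$ be a path of an unknown Markov chain $\mu$ on a finite set $V$, with transition matrix $p$ and any initial distribution. A *model* is a known transition matrix $r$ on $V$ with a stationary distribution $\pi$.

The parameters of the test are $\alpha,\kappa\in(0,1)$, $\delta\in(0,1/100]$, and an integer $\tau$ with $2\le\tau\le\delta n$. Put

$$\ell=\ln(4n^5/\alpha),\qquad \eta=\delta^4/\tau^2,\qquad B=\eta^2/(\tau\ell).$$

A state $v$ is *heavy* if $\pi(v)\ge\kappa$. A transition $(w,v)$ is *heavy* if $\pi(w)r(w,v)\ge\kappa$; both of its ends are then heavy. Let $H$ be the set of heavy transitions, and let $\bar r$ equal $r$ on $H$ and $0$ elsewhere. Define

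$$\omega(v)=\sum_{v',v''}\bar r(v,v')\min\{\bar r^{\,\tau-1}(v',v''),\,\pi(v'')\}\in[0,1].$$

This number is close to $1$ when the model, started at $v$, mixes within $\tau$ steps and uses only heavy transitions on the way.

Let $L=\lceil\delta n\rceil$, and let $m$ be the largest multiple of $\tau$ with $2m+8L\le n$. Then $2m\ge(1-14\delta)n$, so $m\ge n/3$. Starting at time $1$, mark ten consecutive intervals

$$K_1,\ *,\ I,\ *,\ K_2,\ K_3,\ *,\ J,\ *,\ K_4 .$$

Here $I$ and $J$ have length $m$, and the other eight have length $L$. Let $U$ and $U'$ be the segments of the path on $I$ and on $J$, each extended by $\tau$ steps to the left and one step to the right.

Let $N_I(w)$ count the times $t\in I$ with $u_t=w$, and let $N_I(w,v)$ count those with $(u_t,u_{t+1})=(w,v)$. Define $N_J$ likewise. The statistics are

$$T=\sum_{v\text{ heavy}}\frac{N_I(v)N_J(v)}{m^2\pi(v)},\qquad W=\sum_{v\text{ heavy}}\frac{N_I(v)N_J(v)}{m^2\pi(v)}\,\omega(v),$$

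$$X^+=\sum_{(w,v)\in H}\frac{[N_I(w,v)-N_I(w)r(w,v)]\,[N_J(w,v)-N_J(w)r(w,v)]}{m^2\pi(w)r(w,v)}.$$

We also use the mirror image $X^-$ of $X^+$. In its numerator, the pair counts refer to $(u_{t-1},u_t)=(w,v)$, and the subtracted terms are $N_I(v)r^*(v,w)$ and $N_J(v)r^*(v,w)$, where $r^*(v,w)=\pi(w)r(w,v)/\pi(v)$.

The path *passes* if the following three conditions hold.

- **(i)** Some state occurs in both $K_1$ and $K_3$, and some state occurs in both $K_2$ and $K_4$.
- **(ii)** In each of $U$ and $U'$, every heavy state $v$ occurs at most $Bm^2\pi(v)$ times, and every heavy transition $(w,v)$ occurs at most $Bm^2\pi(w)r(w,v)$ times.
- **(iii)** $T\le2$, $X^+\le\eta$ and $X^-\le\eta$.

Call a transition *accurate* if it is heavy and $|p(w,v)/r(w,v)-1|\le\delta$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every model and every chain $\mu$, the probability that the path passes while fewer than $(W-C_0\delta)n$ of its $n$ transitions are accurate is at most $\alpha$.*

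Nothing is assumed here about the mixing of either chain. Mixing of the model is needed only to ensure that its own paths pass.

**Theorem 2.** *Let the path be generated by the stationary model, and suppose that*

$$\sum_w\pi(w)\,\|r^{\tau-1}(w,\cdot)-\pi\|_{TV}\le n^{-2}.\tag{2}$$

*Let $\omega_0$ be the probability that $\tau$ consecutive transitions are all heavy, and suppose that $\omega_0\ge\delta$. Then the path passes and $W\ge\omega_0-2\delta$, except with probability at most*

$$C\Big(\frac{\tau\ell}{\delta}\Big)^{8}\Big(\frac1{\kappa n^2}+\frac1n\Big).\tag{3}$$

Here and below $C$ denotes absolute constants, which may differ from line to line.

**Comment 1.** The cutoff $\kappa$ may be close to $n^{-2}$, although frequencies can be estimated only down to $n^{-1}$. Condition (i) allows $U$ and $U'$ to be exchanged without changing the probability of the path, which removes the bias of first occurrences. The statistics $X^\pm$ check the model at repeated states. Finally, a chain that follows the model cannot produce repeats faster than the model does. So a value of $W$ near $1$ leaves almost no time for hidden predictable stretches.

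**2.2. Identity testing for Markov chains.** Following Daskalakis, Dikkala and Gravin (2018), say that $p$ is *$\varepsilon$-far* from $r$ if the matrix with entries $\sqrt{p(w,v)r(w,v)}$ has spectral radius at most $1-\varepsilon$.

**Corollary.** *Let $r$ be irreducible and aperiodic, with $D\ge2$ positive entries and mixing time $t_{\rm mix}\ge1$. Let $\alpha,\varepsilon\in(0,1/2)$. The stationary chain $r$ can be tested against all $\varepsilon$-far chains on $V$, with both errors at most $\alpha$, from one path of length*

$$n\le\sqrt D\,\Big(\frac{t_{\rm mix}\log D}{\alpha\varepsilon}\Big)^{C}.$$

For the random walk on a bounded-degree directed expander, this is the square root of the number of states, up to logarithmic factors. The bound of Gagie (2010) shows that the exponent $1/2$ cannot be lowered in general.

## 3 Entropy certificates and the choice of the memory

A source of memory $k$ is a Markov chain with states $u_t=x_{t-k+1}\ldots x_t$, so Section 2 applies with $V=A^k$.

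Call a source $\nu$ *regular* if it is a stationary, irreducible, aperiodic Markov source of some finite memory, with entropy $h>0$. Its information variance is $\sigma^2=\lim t^{-1}{\rm Var}\log\nu(x_1\ldots x_t)$. In the limit statements below, $\alpha\in(0,1)$ is fixed, $k=k(n)\to\infty$, and

$$\frac{2\log n-kh}{\sqrt k}\to z\in[-\infty,+\infty].$$

The statements also hold along subsequences.

**3.1. A universal certificate.** Let $\mathcal M$ be the set of stationary ergodic Markov sources with memory at most $\min(k,\log\log n)$ whose transition probabilities are multiples of $n^{-4}$. Run the repeat test for each model in $\mathcal M$, at level $\alpha/|\mathcal M|$, with

$$\delta=\frac1{100\log n},\qquad \kappa=n^{-2}\,2^{(\log n)^{1/3}},$$

and with the least $\tau\ge2$ satisfying (2). Omit a model if no such $\tau\le\delta n$ exists.

For each model that passes, let $M=\min(n,\lceil(W-C_0\delta)n\rceil)$. Add the $M$ smallest of the $n$ numbers $-\log r(u_t,u_{t+1})$, taking the sum to be empty if $M\le0$, and subtract $2\delta n$. Let $\Lambda^*(x)$ be the largest of these values and $0$.

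**Theorem 3.** *The function $\Lambda^*$ is a certificate of level $\alpha$. If the sample comes from a regular source, the following hold with probability tending to $1$.*

*(a) If $z=+\infty$, then $\Lambda^*\ge(h-\varepsilon)n$, for each fixed $\varepsilon>0$.*

*(b) If $z$ is finite, $\sigma>0$, and no transition probability of the source equals $1$, then $\Lambda^*\ge c_1n$, where $c_1>0$ depends only on the source and on $z$.*

**3.2. The limit of certification.** Let $\Phi$ be the standard normal distribution function. The next bound holds even for certificates designed with knowledge of $\nu$.

**Theorem 4.** *Let $\nu$ be regular, and suppose that either $z=-\infty$, or $z$ is finite and $\sigma>0$. For any certificates $\Lambda$ of level $\alpha$ and any $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \nu\{\Lambda(x)>(h\,\Phi(z/\sigma)+\varepsilon)\,n\}\le\alpha,$$

*where $\Phi(z/\sigma)$ is read as $0$ if $z=-\infty$.*

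So, when $\sigma>0$, the full entropy can be certified if and only if $z=+\infty$. Under the assumptions of Theorem 3(b), a positive fraction can be certified if and only if $z>-\infty$. The transition then occupies a window of width exactly of order $\sqrt{\log n}$ around $k=2\log n/h$.

The empirical entropy fails at half this memory.

**Claim 1.** *If $\nu$ is regular and $\liminf kh/\log n>1$, then $\Lambda_0/n\to0$ in probability.*

For example, take a biased coin with $h=1/2$. Certification under memory $k$ takes $2^{k/4+o(k)}$ tosses, whereas $\Lambda_0$ needs at least $2^{k/2-o(k)}$.

The factor $2$ cannot be obtained for all stationary ergodic sources.

**Claim 2.** *For each $\varepsilon\in(0,1/2)$ there is a binary stationary ergodic source with $h\ge1-\varepsilon$ on which every certificate is almost surely at most $0$, whenever $n$ is large and $k\ge\log n/(1-2\varepsilon)$.*

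**Comment 2.** We do not determine the exact fraction that can be certified for finite $z$. We have not optimized the powers in (3) or the search through $\mathcal M$, and we make no claim about performance at practical sample sizes.

## 4 Extraction of fair bits

Let $F$ map samples to binary words of variable length. Call $F$ an *extractor with error $\alpha$* if, for every source of memory $k$, the law of $F(x)$ is within total variation distance $\alpha$ of a law that gives equal probability to words of equal length. No random seed is allowed. The case $\alpha=0$ is the classical problem of Elias (1972) and Blum (1986); see Seroussi and Weinberger, 2015, for optimal solutions.

**Theorem 5.** *(a) There are extractors $F^*$ with error $\alpha$ such that, for every regular source with $z=+\infty$ and every $\varepsilon>0$, we have $|F^*(x)|\ge(h-\varepsilon)n$ with probability tending to $1$.*

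*(b) The bound of Theorem 4 holds for the output length of any extractors with error $\alpha$.*

*(c) An extractor with error $0$ satisfies $|F(x)|\le\Lambda_0(x)$ for all $x$.*

By (c) and Claim 1, exact extraction has rate zero above $\log n/h$. Any fixed positive error allows the full rate up to $2\log n/h$, and no further.

## 5 Appendix

*Proof of Theorem 1.* Let $G$ be any set of passing paths with $\mu(G)>\alpha$. We show that the fraction of accurate transitions has conditional mean, given $G$, at least the conditional mean of $W$ minus $C_0\delta$. The event in the theorem therefore cannot have probability greater than $\alpha$.

Draw a path from $\mu(\cdot\mid G)$, take its segments $U,U'$, and exchange them with probability $1/2$. Let $\mathbf P$ be the law of the resulting pair and $\mathbf E$ its expectation. We still call the pair $(U,U')$ and index the segments by the times around $I$ and $J$. The law $\mathbf P$ is symmetric. The statistics $T,W,X^\pm$ are symmetric functions of the pair, so (ii) and (iii) hold $\mathbf P$-almost surely.

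The first lemma uses two classical devices: block switching (Diaconis and Freedman, 1980) and time reversal by a Green function (Hunt, 1960).

**Lemma 1.** *There are a transition matrix $q$ and probability laws $\mathbf P^+,\mathbf P^-$ with $\mathbf P\le e^\ell\mathbf P^\pm$, such that:*

- *under $\mathbf P^+$, given $U$, the segment $U'$ is a Markov chain with matrix $p$;*
- *under $\mathbf P^-$, given $U$, the segment $U'$ read backwards is a Markov chain with matrix $q$.*

*Proof.* By (i), each path in $G$ has times $s\in K_1$, $s'\in K_2$, $t\in K_3$, $t'\in K_4$ with $u_s=u_t$ and $u_{s'}=u_{t'}$. Exchange the pieces $u_{s+1}\ldots u_{s'}$ and $u_{t+1}\ldots u_{t'}$. This preserves the initial state and all transition counts, and hence the probability of the path. For fixed $(s,s',t,t')$ the operation is injective, and it puts $U'$ before $U$ at fixed positions.

Consequently $\alpha\mathbf P$ is bounded by a sum of $1+L^4\le n^4$ laws. Each is the law under $\mu$ of two segments at fixed positions, the first preceding the second. Let $\mathbf P^+$ be their average. It has the stated Markov property, and $\mathbf P\le(n^4/\alpha)\mathbf P^+$.

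Let $\mu_0$ be the initial distribution, $\theta=1-1/n$, and $g=\sum_{t\ge0}\theta^t\mu_0p^t$. Then $g=\mu_0+\theta gp$, and $g$ has total mass $n$. So there is a transition matrix $q$ with $q(v,w)\ge\theta g(w)p(w,v)/g(v)$ whenever $g(v)>0$. Since $\mu_0\le g$ and $\theta^{-n}\le4$,

$$\mu(u_0\ldots u_n)\le4n\cdot\frac{g(u_n)}n\prod_{t=1}^nq(u_t,u_{t-1}).$$

Thus $\mu$ is at most $4n$ times the law of a backward chain with matrix $q$. Form the same average of segment laws from this chain. Under it, given the second segment, the first is a backward $q$-chain. Exchange the two coordinates to obtain $\mathbf P^-$. The symmetry of $\mathbf P$ gives the required bound. ∎

**Lemma 2.** *For $t\in J$, let $Y_t\in[0,B]$ be a function of $U$ and of a window of $U'$ placed at a fixed offset from $t$. Fix $i\le\tau$ smaller than the window length. Let $\bar Y_t$ be the average of $Y_t$ when the last $i$ states of the window are redrawn using $p$. Put $Y=\sum Y_t$ and $\bar Y=\sum\bar Y_t$. Then*

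$$|\mathbf EY-\mathbf E\bar Y|\le2\eta\,(1+\min\{\mathbf EY,\mathbf E\bar Y\}).$$

*The same holds if instead the first $i$ states are redrawn backwards using $q$.*

*Proof.* For $|\lambda|\le1$ and $y\in[0,1]$ we have $e^{\lambda y}\le1+(\lambda+\lambda^2)y$. Sum over one residue class of $t$ modulo $\tau$. Successive conditioning shows that

$$\exp\Big(B^{-1}\sum_t[\lambda Y_t-(\lambda+\lambda^2)\bar Y_t]\Big)$$

has mean at most $1$ under $\mathbf P^+$, or under $\mathbf P^-$ in the backward case. Its mean under $\mathbf P$ is therefore at most $e^\ell$. Apply Jensen's inequality and add the $\tau$ classes:

$$\lambda\mathbf EY-(\lambda+\lambda^2)\mathbf E\bar Y\le\tau B\ell=\eta^2.$$

Taking $\lambda=\pm\eta$ gives $|\mathbf EY-\mathbf E\bar Y|\le\eta(1+\mathbf E\bar Y)$. The lemma follows because $\eta\le1/2$. ∎

In each application, the bound $Y_t\le B$ follows from (ii) for $U$. We set $Y_t=0$ when $U$ violates (ii), which changes nothing under $\mathbf P$.

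*Step 1: the model is nearly correct at repeats.* For heavy states and transitions put

$$c(v)=\frac{\mathbf E[N_I(v)N_J(v)]}{m^2\pi(v)},\qquad a(w,v)=\frac{\mathbf E[N_I(w)N_J(w,v)]}{m^2\pi(w)},\qquad b(w,v)=\frac{\mathbf E[N_I(w,v)N_J(w,v)]}{m^2\pi(w)r(w,v)}.$$

Set $c=0$ on other states. We regard $cp=c(w)p(w,v)$, $cr=c(w)r(w,v)$, $cq=c(v)q(v,w)$, $cr^*=c(v)r^*(v,w)$ and $\rho=p/r$ as functions on $H$. Let $\|\cdot\|$ be the sum of absolute values over $H$.

By (iii) and symmetry,

$$\sum_vc(v)\le2,\qquad \sum_H(b-2a+cr)=\mathbf EX^+\le\eta.\tag{4}$$

In particular $\|a\|\le2$ and $\|b\|\le5$. For $S\subset H$, apply Lemma 2, redrawing $u_{t+1}$, to each of

$$Y_t=1_S(u_t,u_{t+1})\frac{N_I(u_t)}{m^2\pi(u_t)},\qquad Y_t=1_S(u_t,u_{t+1})\frac{N_I(u_t,u_{t+1})}{m^2\pi(u_t)r(u_t,u_{t+1})}.$$

The first choice compares $\sum_Sa$ with $\sum_Scp$. By symmetry, the second compares $\sum_Sb$ with $\sum_Sa\rho$. Since $S$ is arbitrary,

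$$\|a-cp\|+\|b-a\rho\|\le C\eta.\tag{5}$$

Where $\rho\le3$, use the identity $a\rho-2a+cr=cr(\rho-1)^2+(a-cp)(\rho-2)$. Where $\rho>3$, use $a\rho-2a\ge a\rho/3$. Then (4) and (5) give

$$\sum_{\rho\le3}cr(\rho-1)^2+\sum_{\rho>3}(a\rho+cr)\le C\eta.$$

By the Cauchy–Schwarz inequality, $\sum_{\rho\le3}cr|\rho-1|\le C\sqrt\eta$. Where $\rho\le3$ we have $|cp-cr|=cr|\rho-1|$ and $|a\rho-cr|\le3|a-cp|+4cr|\rho-1|$. Where $\rho>3$ we have $cp\le a\rho+|a-cp|$. Together with (5), these bounds give

$$\|cp-cr\|+\|b-cr\|\le C\sqrt\eta.$$

The same argument with $X^-$ and $q$ gives $\|cq-cr^*\|+\|b^--cr^*\|\le C\sqrt\eta$. Here $b^-$ is defined like $b$, from the counts of $(u_{t-1},u_t)$. In each segment, the two kinds of counts differ by removing one transition and adding one. Hence (ii) gives $\|b-b^-\|\le4B$. As $\sqrt\eta=\delta^2/\tau$, we conclude that

$$\|cp-cr\|+\|cq-cr\|\le C\delta^2/\tau.\tag{6}$$

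*Step 2: from one transition to $\tau$ transitions.* On $H$, let $\gamma=\min(1,r/p)$, with $\gamma=1$ if $p=0$, and let $f=\min(cr,\gamma\,cq)$. Set $\gamma=f=0$ outside $H$. Since $r(1-\gamma)\le|p-r|$ on $H$, (6) gives $\|cr-f\|\le C\delta^2/\tau$.

Let $R(w,v)=f(w,v)/c(w)$, with value $0$ if $c(w)=0$. Then $R\le\bar r$, and $\sum_wc(w)R(w,v)\le c(v)$ because $f\le cq$. Write $\mathbf c$ for the row vector $(c(v))$. We get $\mathbf cR^i\le\mathbf c$ for all $i$, and so

$$\mathbf c\,\bar r^{\,\tau}\mathbf 1-\mathbf cR^\tau\mathbf 1=\sum_{i=0}^{\tau-1}\mathbf cR^i(\bar r-R)\,\bar r^{\,\tau-1-i}\mathbf 1\le\tau\|cr-f\|\le C\delta^2.\tag{7}$$

For a path $\xi=(v_0,\ldots,v_\tau)$ define

$$\chi(\xi)=\min\Big\{1,\frac{\pi(v_\tau)}{\bar r^{\,\tau-1}(v_1,v_\tau)}\Big\},\qquad \psi(\xi)=1\{(v_0,v_1)\text{ is accurate}\}\;\chi(\xi)\prod_{i=0}^{\tau-1}\gamma(v_i,v_{i+1}).$$

Put $\chi=0$ when its denominator vanishes. By the definition of $\omega$,

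$$\sum_\xi c(v_0)\,\chi(\xi)\prod_i\bar r(v_i,v_{i+1})=\mathbf EW.$$

Removing the paths whose first transition is inaccurate lowers this sum by at most $\|cp-cr\|/\delta\le C\delta$. By (7), replacing $\bar r$ by $R$ lowers it by at most a further $C\delta^2$. Finally, $f\le\gamma\,cq$ implies

$$c(v_0)\prod_iR(v_i,v_{i+1})\le c(v_\tau)\prod_iq(v_{i+1},v_i)\,\gamma(v_i,v_{i+1}).$$

Therefore

$$Z:=\sum_\xi c(v_\tau)\,\psi(\xi)\prod_iq(v_{i+1},v_i)\ \ge\ \mathbf EW-C\delta.\tag{8}$$

*Step 3: counting in both directions of time.* Let

$$Y_t=\frac{N_I(u_t)}{m^2\pi(u_t)}\,\psi(u_{t-\tau},\ldots,u_t)$$

if $u_t$ is heavy, and $Y_t=0$ otherwise. Redrawing the first $\tau$ states backwards gives $\mathbf E\bar Y=Z\le2$. So $\mathbf EY\ge Z-C\eta$ by Lemma 2.

Now redraw the last $\tau-1$ states forwards. Since $p\gamma\le\bar r$, the resulting average is at most

$$\sum_{v\text{ heavy}}\min\{\bar r^{\,\tau-1}(u_{t-\tau+1},v),\pi(v)\}\,\frac{N_I(v)}{m^2\pi(v)}\le\frac1m,$$

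and it is $0$ unless $(u_{t-\tau},u_{t-\tau+1})$ is accurate. By Lemma 2 and (8), the mean fraction of accurate transitions among these $m$ transitions is at least $\mathbf EW-C\delta$.

Undoing the random exchange, this is the conditional mean, given $G$, of the accurate fraction among $2m$ distinct steps of the original path. Since $2m\ge(1-14\delta)n$ and $W\le2$, the theorem follows. ∎

*Proof of Theorem 2.* Put $\Theta=\tau\ell/\delta$. We may assume that $\Theta^8(1/(\kappa n^2)+1/n)$ is below a small absolute constant. By (2) and induction, any family of transitions of the path at times at least $\tau$ apart has a joint law within $1/n$ of the product law.

Each of $T,W,X^+,X^-$ has the form $m^{-2}\sum_{s\in I,t\in J}g(y_s,y_t)$ with a symmetric kernel $g$. Here $y_t$ is the transition leaving $u_t$, or entering it in the case of $X^-$. For independent stationary transitions $y,y'$, the four means are $\pi\{\text{heavy states}\}$, $\sum_v\pi(v)\omega(v)$, $0$ and $0$. In every case $|E[g\mid y]|\le1$.

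For $T,W,X^+$, with $y=(w,v)$ and $y'=(w',v')$, we have

$$|g(y,y')|\le\frac{1\{y=y'\in H\}}{\pi(w)r(w,v)}+\frac{2\cdot1\{w=w'\text{ is heavy}\}}{\pi(w)},$$

and the mirror bound holds for $X^-$. There are at most $1/\kappa$ heavy states and at most $1/\kappa$ heavy transitions. So $Eg^2\le10/\kappa$, and the average of $g$ over two independent samples of size $m'$ has variance at most

$$\frac{10}{\kappa m'^2}+\frac2{m'}.\tag{9}$$

Split $I$ and $J$ into residue classes modulo $\tau$, and apply Chebyshev's inequality to each of the $\tau^2$ pairs of classes, with $m'=m/\tau$. All four statistics are then within $\eta$ of the stated means, except with a probability bounded by (3). This gives (iii). It also gives $W\ge\omega_0-2\delta$, because

$$\min(\bar r^{\,\tau-1},\pi)\ge\bar r^{\,\tau-1}-(r^{\tau-1}-\pi)_+$$

implies $\sum_v\pi(v)\omega(v)\ge\omega_0-n^{-2}$.

For (i), use the kernel of $T$ on $\lfloor L/\tau\rfloor$ times spaced $\tau$ apart in each of $K_1$ and $K_3$. Its mean under independence is at least $\omega_0\ge\delta$. By (9), the probability that its average is zero is bounded by (3). The same applies to $K_2$ and $K_4$.

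For (ii), consider a state or transition of stationary probability $y\ge\kappa$. It suffices that it occur at most $t_0=Bm^2y/\tau$ times in each residue class. We have $t_0\ge\ell n^2y/(9\Theta^8)\ge\max(2\ell,12ny)$. Under independence the count is binomial with mean at most $t_0/6$, so it exceeds $t_0$ with probability at most $2^{-t_0}\le n^{-5}$. There are at most $2\tau/\kappa\le2n^3$ such counts, and passing to independence costs at most $\tau/n$. ∎

*Proof of the Corollary.* Take

$$\tau=1+t_{\rm mix}\lceil2\log n\rceil,\qquad \delta=\frac{\varepsilon}{C_1\ln(nD/\alpha)},\qquad \kappa=\frac{\delta}{\tau D},$$

where $C_1$ is a large absolute constant. Then (2) holds and $\omega_0\ge1-\delta$. Accept the model if the path passes, $W\ge1-3\delta$, and every observed transition has $r\ge\alpha/(nD)$. Under the model, the last condition fails with probability at most $\alpha$. By Theorem 2, a length of the stated form makes the Type I error at most $2\alpha$.

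Let $p$ be $\varepsilon$-far from $r$. Outside an event of probability $\alpha$, acceptance implies that at most $(C_0+3)\delta n$ transitions are inaccurate. By (i), the path contains a loop $u_s\ldots u_t$ with $t-s\ge n/3$. The choice of $\delta$ gives $\prod(r/p)\ge e^{-\varepsilon n/3}$ along this loop.

A diagonal entry of a nonnegative matrix is at most its spectral radius. Applying this to a power of the matrix $\big(\sqrt{p(w,v)r(w,v)}\big)$ gives, for fixed $s$ and $t$,

$$E\Big[1\{u_s=u_t\}\prod\sqrt{r/p}\,\Big]\le(1-\varepsilon)^{t-s}.$$

By Markov's inequality, such a loop exists with probability at most $n^2e^{-\varepsilon n/6}\le\alpha$. Replace $\alpha$ by $\alpha/2$ to finish. ∎

*Facts about regular sources.* Let $\nu$ be regular with memory $j$. Its dependence decays exponentially in total variation. Put

$$S_t=\sum_{i=1}^t\log\frac1{\nu(x_i\mid x_{i-j}\ldots x_{i-1})}-th.$$

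Then

$$-\log\nu(x_{s+1}\ldots x_t)=(t-s)h+S_t-S_s+O(1).\tag{10}$$

On bounded intervals, $S_{\lfloor kt\rfloor}/\sqrt k$ converges in law to $\sigma\beta(t)$, where $\beta$ is Brownian motion (Billingsley, 1968). Also, for $s<t$ and $y>0$,

$$\nu\{u_s=u_t,\ \nu(u_t)<y\}\le C_\nu\,y.\tag{11}$$

To see (11), fix the letters up to time $t-k$. The equation $u_t=u_s$ then determines a single word $v$, even when the windows overlap. Its conditional probability is at most $\nu(v)$ divided by the least positive probability of a $j$-letter word.

*Proof of Theorem 3.* By Theorem 1 and a union bound, with probability at least $1-\alpha$ every passing model has at least $M$ accurate transitions on the path. Each contributes at least $-\log r-2\delta$ to $-\log\mu(x)$, and all other contributions are nonnegative. This proves (1).

In both (a) and (b) we have $k=O(\log n)$. Round the transition probabilities of $\nu$ to multiples of $n^{-4}$, keeping its zeros. For large $n$ this gives a model $\nu'\in\mathcal M$. The stationary distribution of an irreducible chain depends smoothly on its matrix. So $\nu'/\nu=1+O(n^{-3})$ on all possible words of length at most $2n$, and we may suppose that the sample comes from $\nu'$.

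The left side of (2) is the distance between the law of $(u_0,u_{\tau-1})$ and the product of its marginals. By the same approximation, (2) holds with $\tau\le k+O(\log n)$. Both $\log|\mathcal M|$ and $\tau\ell/\delta$ are bounded by powers of $\log n$, so (3) tends to $0$.

A transition is a word of length $k+1$. By (10), the one beginning after time $s$ is heavy provided that

$$S_{s+k+1}-S_s\le2\log n-kh-(\log n)^{1/3}-O(1).$$

In case (a), the right side divided by $\sqrt{\log n}$ tends to infinity. The maximum of the left side over $0\le s\le\tau$ is $O(\sqrt{\log n})$ in probability. Hence $\omega_0\to1$, and Theorem 2 shows that $\nu'$ passes with $M/n\to1$ in probability. The observed numbers $-\log r(u_t,u_{t+1})$ are bounded, and their average tends to $h$. This proves (a).

In case (b), $k$ is of order $\log n$, so $\tau\le c_2k$ for a constant $c_2$. The invariance principle gives

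$$\liminf\omega_0\ge P\{\sigma(\beta(t+1)-\beta(t))<z-1\ \text{ for }0\le t\le c_2\}.$$

This probability is positive, since it is the Wiener measure of a nonempty open set. So $M/n$ is bounded away from $0$ with probability tending to $1$. By assumption, so are the numbers $-\log r(u_t,u_{t+1})$. This proves (b). ∎

*Proof of Theorem 4.* We adapt the birthday argument of Gagie (2010), freezing only the rare contexts. Call $v\in A^k$ *rare* if $\nu(v)<1/(n^2\log n)$.

Choose a source $\mu$ at random as follows. Its initial state is drawn from $\nu$ and then fixed. For each rare $v$, independently, one letter is drawn from $\nu(\cdot\mid v)$, and $\mu$ always emits that letter after $v$. At other contexts $\mu$ follows $\nu$.

Let $\Omega$ be the set of samples in which no rare context occurs twice. By (11), $\nu(\Omega)\to1$. For $x\in\Omega$, the average of $\mu(x)$ over the choice of $\mu$ is exactly $\nu(x)$. Moreover, if $x\in\Omega$ and $\mu(x)>0$, then

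$$-\log\mu(x)=\Sigma(x):=\sum_{t=0}^{n-1}1\{u_t\text{ is not rare}\}\log\frac1{\nu(x_{t+1}\mid u_t)}.$$

Averaging (1) over $\mu$ gives $\nu(\Omega\cap\{\Lambda>\Sigma\})\le\alpha$. It remains to show that $\Sigma/n\to h\Phi(z/\sigma)$ in probability.

By (10) and the central limit theorem, the probability that $u_0$ is not rare tends to $\Phi(z/\sigma)$. If $z=-\infty$, Markov's inequality finishes the proof.

Let $z$ be finite. Deleting the last $\lceil k^{1/4}\rceil$ letters of $u_0$ changes $\log\nu(u_0)$ by $o(\sqrt k)$ and makes it asymptotically independent of $x_{1-j}\ldots x_1$. So each term of $\Sigma$ has mean tending to $h\Phi(z/\sigma)$. The terms are bounded, and their covariances decay exponentially beyond lag $k$. Thus ${\rm Var}\,\Sigma=O(nk)=o(n^2)$. ∎

*Proof of Claim 1.* Consider the source that starts at $u_0$, emits the observed letter after each context that occurs once in $x$, and is uniform elsewhere. It shows that $\Lambda_0(x)$ is at most $\log|A|$ times the number of steps whose context is repeated.

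Put $y=1/(n\log n)$. By (10), the expected number of steps with $\nu(u_t)\ge y$ is $o(n)$. By (11), the expected number of other steps with a repeated context is $O(n^2y)=o(n)$. ∎

*Proof of Claim 2.* We use sequences without close repeats, as in Beck (1984), and count them in the manner of Rosenfeld (2020). Call a word *allowed* if, for every $k\ge k_0$, no $k$-letter subword recurs at a distance of at most $2^{k(1-2\varepsilon)}$. Let $a_N$ be the number of allowed words of length $N$.

A forbidden one-letter extension of an allowed word ends with such a repeat. It is determined by $k$, the distance, and its first $N+1-k$ letters. Hence

$$a_{N+1}\ge2a_N-\sum_{k_0\le k\le N}2^{k(1-2\varepsilon)}a_{N+1-k}.$$

Choose $k_0$ so that $2\sum_{k\ge k_0}2^{-\varepsilon k}\le2-2^{1-\varepsilon}$. Induction then gives $a_{N+1}\ge2^{1-\varepsilon}a_N$. The allowed words therefore define a subshift of topological entropy at least $1-\varepsilon$. Take an ergodic measure of maximal entropy on it.

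For the stated $n$ and $k$, no state repeats in a sample $x$ from this measure. So some source of memory $k$ gives $x$ probability $1$, and (1) forces $\Lambda(x)\le0$. ∎

*Proof of Theorem 5.* (a) We use two-source extraction (Chor and Goldreich, 1988) in the following form. Let $i',i''\ge\log(4N/\alpha^2)$ be integers, and put $l=i'+i''-\lceil2\log(1/\alpha)\rceil-2$. There is a map from pairs of $N$-bit words to $l$-bit words whose output is within $\alpha$ of uniform whenever the inputs are independent and have all probabilities at most $2^{-i'}$ and $2^{-i''}$, respectively.

Indeed, by convexity it suffices to treat inputs uniform on sets of sizes $2^{i'}$ and $2^{i''}$. By Hoeffding's inequality and a union bound over these sets and over sets of outputs, a random map fails with probability at most

$$2^{N2^{i'}+N2^{i''}+2^l}\exp(-2\alpha^22^{i'+i''})<1.$$

Cut the sample into two parts $x',x''$ with $\lfloor n/2\rfloor$ transitions each, sharing one state $v$. Let $N=\lceil(n+k)\log|A|\rceil$. Let $\lambda',\lambda''$ be the integer parts of the certificates $\Lambda^*$ of the two parts, truncated at $N$. Put

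$$Q=|A|^k(N+1)^2,\qquad i'=\lambda'-\lceil\log(Q/\alpha)\rceil,\qquad i''=\lambda''-\lceil\log(Q/\alpha)\rceil.$$

Let $F^*$ apply the map above to $(x',x'')$, or output the empty word if $i'$ or $i''$ is too small. When $z=+\infty$, its output length is at least $(h-o(1))n$ in probability, by Theorem 3(a).

Fix any source $\mu$ of memory $k$. Outside a set of probability $2\alpha$, we have $\mu(x')\le2^{-\lambda'}$ and $\mu(x''\mid v)\le2^{-\lambda''}$. Divide the remaining samples into at most $Q$ cells according to $(v,\lambda',\lambda'')$. Each cell is a product set, on which $x'$ and $x''$ are conditionally independent. Cells of probability below $\alpha/Q$ have total probability at most $\alpha$. In every other cell, the conditional probabilities of $x'$ and $x''$ are at most $2^{-i'}$ and $2^{-i''}$. So the error is at most $4\alpha$. Replace $\alpha$ by $\alpha/4$.

(b) For each $l$, at most $2^l/n$ samples have $\mu(x)>n2^{-l}$. Those among them with $|F(x)|=l$ are mapped to at most a fraction $1/n$ of the words of length $l$. Hence $|F(x)|-\log n$ is a certificate of level $\alpha+1/n$. Apply Theorem 4 at levels decreasing to $\alpha$.

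(c) For an exact extractor, $\mu(x)\le\mu\{x':F(x')=F(x)\}\le2^{-|F(x)|}$ for every $\mu$. Maximize over $\mu$. ∎
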